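# Fixed Zero-Delay Distributed Encoders Cannot Keep a Constant MSE Gap for a Nonsingular Bivariate Gaussian on a Gaussian MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two jointly Gaussian sources with correlation $|\rho|<1$ are sent over one use of a Gaussian multiple access channel (GMAC). The encoders are fixed, while the noise level varies and is known to the receiver. Fix any tolerance, and consider the fraction of a signal-to-noise ratio (SNR) range, in dB, on which the mean squared error (MSE) is within that tolerance of the information-theoretic bound. We prove that this fraction tends to zero as the upper end of the range grows, uniformly over all power-limited distributed encoders. Cooperating encoders can keep a constant gap on the whole range. We also construct one distributed code whose MSE is within a factor $O(\log\log\mathrm{SNR})$ of the bound. More generally, for $M\ge2$ Gaussian sources with nonsingular covariance and the $p$th error moment, $p\ge1$, a fixed zero-delay distributed code with constant gap exists if and only if $p<M$.

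## I. Introduction

A single Gaussian sample is sent optimally over a Gaussian channel by scaling it to the available power [1]. This encoder has no delay, and it is optimal at every noise level at once.

When two separate encoders share a GMAC and both sources must be recovered, linear encoding is optimal at low SNR, but its distortion levels off at high SNR [2]. Floor, Kim, Wernersson, Ramstad, Skoglund and Balasingham [3] proposed two nonlinear zero-delay schemes: nested quantization (NQ) and the scalar quantizer linear coder (SQLC). The latter was extended to more sources in [4]. Two properties are reported. Simulations show robustness to SNR mismatch, and an approximate analysis indicates a constant gap to the bound at high SNR. The second property needs parameters tuned to the SNR, since a fixed quantizer leaves an error floor.

This raises a question: can a better design keep the constant gap without retuning? We show that no zero-delay distributed design can, although cooperating encoders can. In [3], the advantage of cooperation is attributed to the avoidance of threshold effects. Our proof makes this precise for fixed encoders: a constant gap would exclude jumps in the decoder curve, while the additive structure forces them.

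Earlier limits on robustness [5], [6] concern bandwidth expansion with one encoder. The closest constructions are those of Taherzadeh and Khandani [7], who use guard digits and perturbed binary weights for expansion. Our schemes adapt this idea to Shannon's digit shuffling [8]. A converse that allows cooperation cannot give our result, since the conclusion is false for cooperating encoders. We instead magnify the code at a random point and scale, as in the scenery method of fractal geometry [9], [10].

Section II states the problem and the results, and treats cooperating encoders. Section III gives two distributed schemes. Section IV proves the converse, with one calculation deferred to the Appendix. Section V summarizes.

## II. Problem Statement and Bounds

### A. Problem statement

Let $X=(X_1,\dots,X_M)$, $M\ge2$, be Gaussian with nonsingular covariance. Encoder $m$ sends $A_m=f_m(X_m)$, where $f_m$ is measurable and $\mathbf E A_m^2\le P$. The receiver observes
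$$Y=Z+\sigma N,\qquad Z=A_1+\dots+A_M,$$
with $N$ an independent standard Gaussian. The encoders do not depend on $\sigma$.

All terminals may share a random seed independent of $(X,N)$, so randomization and time sharing are allowed. The value of $P>0$ affects only constants, so the average power constraint of [3] is also covered.

For $p\ge1$ and $0<\sigma\le1$, define the distortion and the *gap*
$$D_p(\sigma)=\inf_g\mathbf E|X-g(Y)|^p,\qquad G_p(\sigma)=\sigma^{-p/M}D_p(\sigma).$$
The decoder may depend on $\sigma$, so $D_p$ is nondecreasing. Positive constants $c,C$ may depend on the source law, $P$ and $p$.

### B. Performance bound and main results

Channel capacity and the maximum entropy bound give
$$h(X)-\tfrac Mp\ln D_p-C\le \mathsf I(X;Y\mid\text{seed})\le\ln(1/\sigma)+C.$$
Hence $G_p\ge c$, even with cooperation.

For $M=p=2$, unit variances, $0\le\rho<1$ and $P/\sigma^2>\rho/(1-\rho^2)$, the bound of [2] used in [3] is
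$$\frac{D_2}2\ge\sqrt{\frac{\sigma^2(1-\rho^2)}{2P(1+\rho)+\sigma^2}}.$$
A constant gap to this bound at high SNR therefore means exactly that $G_2$ is bounded.

**Theorem 1.** *Let $p\ge M\ge2$. For every $K<\infty$ and $\delta>0$ there is an $S_0$ such that, for all $S\ge S_0$, every distributed code of Section II-A satisfies*
$$\frac1{\ln S}\int_{1/S}^1\mathbf 1\{G_p(\sigma)\le K\}\,\frac{d\sigma}\sigma\le\delta. \tag{1}$$

The left side is a fraction of the SNR range in dB. The number $S_0$ does not depend on the code, which may thus be designed for the given range.

**Theorem 2.** *In the setting of Section II-A, the following hold for every $p\ge1$.*

*(a) One distributed code satisfies, for all $0<\sigma\le1$,*
$$G_p(\sigma)\le\begin{cases}C,&p<M,\\ C\ln\ln(16/\sigma),&p=M,\\ C\,[\ln(16/\sigma)]^{2(p/M-1)},&p>M.\end{cases}$$

*(b) For one distributed code and some $K$, the fraction in (1) is at least $c/\ln\ln S$ for all large $S$.*

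*(c) If every encoder sees all of $X$, one code has $G_p(\sigma)\le C$ for all $0<\sigma\le1$.*

Thus a fixed distributed code with bounded gap exists if and only if $p<M$. For the MSE, the bivariate case is the only one in which no such code exists.

### C. Delay-free coding for cooperative encoders

All our schemes first apply the compander $\xi_m=\frac12+\frac1\pi\arctan X_m$. They then produce $Z=\frac12\sqrt P\,F(\xi)$ for a Borel map $F:(0,1)^M\to[0,2]$.

**Lemma 1.** *Suppose $\omega$ is Borel, and $|F(\xi)-F(\xi')|\le t$ implies $|\xi-\xi'|\le\omega(\xi,t)$. Then, for some $C\ge1$,*
$$D_p(\sigma)\le C\sum_{r\ge1}e^{-cr^2}\int\omega(\xi,Cr\sigma)^p\,d\xi .$$

*Proof.* Let $\hat x$ minimize $|Y-Z(\hat x)|/\sigma+|\hat x|$ to within $1$. This can be done measurably by searching a countable dense subset of the graph of $Z(\cdot)$.

On the event $r-1\le|X|+|N|<r$, comparison with $X$ gives $|\hat x|\le2r$ and $|Z(\hat x)-Z(X)|\le3r\sigma$. The inverse compander has slope $\pi(1+x_m^2)$, so $|X-\hat x|\le Cr^2\omega(\xi,Cr\sigma)$. On this event $|N|<r$, and $(\xi,N)$ has density at most $Ce^{-cr^2}$. Integrate, sum over $r$, and absorb the powers of $r$ into the exponential. ∎

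There is a surjection $H:[0,1]\to[0,1]^M$ with $|H(t)-H(t')|\le C|t-t'|^{1/M}$ [11]. With $F(\xi)=\min H^{-1}(\xi)$ we may take $\omega=Ct^{1/M}$, which proves Theorem 2(c). This use of a space-filling curve is classical and serves as our benchmark.

## III. Distributed Zero-Delay Schemes

Merge the binary digits of $\xi_1,\dots,\xi_M$ into one sequence $\beta_1,\beta_2,\dots$, by a fixed schedule that keeps the order within each source. Put
$$F(\xi)=\sum_{l\ge1}\beta_l\,2^{-l}\Big(1+\frac1l\Big).$$
Each encoder sends the terms that contain its own digits, scaled by $\sqrt P/2$. The code is distributed, meets the power constraint, and uses neither $\sigma$ nor the covariance.

The $l$th weight exceeds the sum of all later weights by at least $2^{-l}/(l(l+1))$. Hence, if the sequences of $\xi$ and $\xi'$ first differ at position $l$,
$$|F(\xi)-F(\xi')|\ge2^{-l}\Big(\frac1{l(l+1)}+R_l(\xi)\Big),\qquad R_l=\sum_{i\ge1}2^{-i}\mathbf 1\{\beta_{l+i}=\beta_l\}. \tag{2}$$
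Under Lebesgue measure, $R_l$ is uniform on $[0,1]$.

### A. Guarded digit interleaving

Take one digit from each source in turn. A first difference at $l$ then gives $|\xi-\xi'|\le C2^{-l/M}$.

**Distortion calculation:** Let $t=2^{-\Lambda}\le1/4$. Let $\omega(\xi,t)$ be the maximum of $C2^{-l/M}$ over those $l$ for which the right side of (2) is at most $t$. An index $l\le\Lambda$ qualifies only if $2^{\Lambda-l}\le\Lambda(\Lambda+1)$, and then only on a set of measure at most $2^{l-\Lambda}$. Therefore
$$\int\omega^p\,d\xi\le Ct^{p/M}\Big(1+\sum_{l:\ 1\le2^{\Lambda-l}\le\Lambda(\Lambda+1)}2^{(\Lambda-l)(p/M-1)}\Big).$$
The sum is $O(1)$ for $p<M$, $O(\ln\Lambda)$ for $p=M$, and $O(\Lambda^{2(p/M-1)})$ for $p>M$. For $t>1/4$, take $\omega=\sqrt M$. Lemma 1 gives Theorem 2(a).

### B. Guarded block interleaving

In stage $i$, take $n_i=\lceil4\log_2(i+1)\rceil$ consecutive digits from each source in turn. Put $L_i=M(n_1+\dots+n_i)$ and $\sigma_i=2^{-L_i}$.

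**Distortion calculation:** Suppose $|F(\xi)-F(\xi')|\le T\sigma_i$ with $T\ge1$, and let $l$ be the first differing position.

**Case 1:** $l\le L_i-n_i$. By (2),
$$2^{L_i-l}\le TL_i(L_i+1)\le CT2^{3n_i/4}\le CT2^{3(L_i-l)/4}.$$
So $2^{L_i-l}\le CT^4$. Every source agrees in its first $L_i/M-(L_i-l+1)$ digits, which gives $|\xi-\xi'|\le CT^4\sigma_i^{1/M}$.

**Case 2:** $l>L_i-n_i$. Sources $1,\dots,M-1$ agree in their first $L_i/M$ digits. Both $\sum\beta_l2^{-l}$ and $\sum\beta_l2^{-l}/l$ are nondecreasing in lexicographic order, so the first sum changes by at most $T\sigma_i$. The integers formed by the first $L_i/M$ digits of $\xi_M$ and $\xi_M'$ thus differ by at most $T+1$. Hence $|\xi-\xi'|\le CT\sigma_i^{1/M}$.

By Lemma 1, $G_p\le C$ on every interval $[\sigma_i,2\sigma_i]$. These intervals are disjoint. Since $L_i=O(i\ln(i+1))$, at least $c\ln S/\ln\ln S$ of them lie in $[1/S,1]$ for large $S$. This proves Theorem 2(b).

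## IV. High SNR Analysis of Arbitrary Distributed Encoders

We now prove Theorem 1. The idea is that the noiseless outputs compatible with $x_1=t$ form a translate of one set $B$, and a nearby value $t'$ gives a slightly shifted translate. As the output crosses a gap of $B$, the two values are met in alternating order, such as $t,t',t,t'$. A decoder curve that leaves and returns without jumping must meet them in the order $t,t',t',t$. To make this exact for arbitrary measurable encoders, we pass to a limit.

### A. Reduction

Suppose the theorem fails, and put $s_k=2^{-Mk}$. We have $D_M\le D_p^{M/p}$, and $D_M$ is monotone. So, after changing $K$ and $\delta$, there are codes for arbitrarily large $n$ with $D_M(s_k)\le Ks_k$ for at least $\delta n$ indices $k\in\{1,\dots,n\}$.

We simplify in three steps, each of which changes only constants.

1. By Markov's inequality, some value of the seed has all powers at most $4MP$, and distortion at most $4Ks_k$ for at least half of these indices. Fix this value.
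2. Replace the source by the uniform law on $[0,1]^M$, where the Gaussian density is bounded below.
3. Condition each $X_m$ on $|f_m(X_m)|\le R$, with $R$ so large that this event has probability at least $1/2$.

The pairs $(X_m,A_m)$ are now independent, $X_m\in[0,1]$ has density at most $2$, and $|A_m|\le R$. There are *good* indices $1\le k_1<\dots<k_J\le n$, with $J\ge\delta n$, and decoders $g_k$ with values in $[0,1]^M$, such that
$$\mathbf E|X-g_k(Z+s_kN)|^M\le Cs_k\quad\text{for good }k. \tag{3}$$
Constants may now depend on $K$ and $\delta$, but not on $n$.

**Cells and labels:** For good $k$, let $Q^k_i=((i-1)s_k,(i+1)s_k)$. Adjacent cells overlap. The *label* $c_i^k$ is the average of $g_k$ over $Q_i^k$, except that cells missing $[-MR,MR]$ get the label $\infty$.

Given any value of $Z$ in $Q_i^k$, the output density is at least $c/s_k$ on that cell. Jensen's inequality and (3) give
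$$\sum_i\mathbf E\big[|X-c_i^k|^M;\,Z\in Q_i^k\big]\le Cs_k. \tag{4}$$
Let $P_i=\Pr(Z\in Q_i^k)$. Since $X$ has bounded density, half of this mass lies at distance at least $cP_i^{1/M}$ from $c_i^k$. So (4) gives $\sum_iP_i^2\le Cs_k$. With $i_0=\lfloor Z/s_k\rfloor$, Cauchy–Schwarz yields
$$\mathbf E\sqrt{\psi(i_0)}\le\Big(Cs_k\sum_i\psi(i)\Big)^{1/2}\quad\text{for every }\psi\ge0. \tag{5}$$

### B. Magnifying the code

Choose $\iota$ uniformly in $\{1,\dots,J\}$, independently of $(X,A)$. Extend the sequence $(k_j)$ to all $j\in\mathbb Z$ by unit steps, and write
$$k=k_\iota,\qquad s=s_k,\qquad d_j=k_{\iota+j}-k,\qquad\tau_j=2^{-Md_j}.$$
Then $\mathbf E(d_{j+1}-d_j)\le1+1/\delta$, and $\tau_j\le2^{-Mj}$ for $j\ge0$.

Let $\mu_m$ be $2^k$ times the image of the law of $(X_m,A_m)$ under
$$(x,a)\mapsto\big(2^k(x-X_m),\,(a-A_m)/s\big).$$
This random measure has $x$-marginal at most twice Lebesgue measure. Such measures form a compact metrizable space under vague convergence. Put $\Pi=\mu_1\otimes\dots\otimes\mu_M$, with coordinates $x,a\in\mathbb R^M$, and $z=\sum_ma_m$.

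Let $\theta=i_0-Z/s\in[-1,0]$. For $0\le j\le J-\iota$, the cells of index $k_{\iota+j}$ become
$$Q_{j,i}=\theta+\big((i-1)\tau_j,(i+1)\tau_j\big).$$
Their labels, transformed by $c\mapsto2^k(c-X)$, are denoted by $c_{j,i}\in\mathbb R^M\cup\{\infty\}$. For larger $j$, set $c_{j,i}=\infty$.

The data $\big((\mu_m),(d_j),\theta,(c_{j,i}),\iota,J-\iota\big)$ are tight when the last two entries take values in $\{0,1,\dots,\infty\}$. Pass to a subsequence of $n$ along which they converge in law. In the limit, the last two entries equal $\infty$.

We use four statistics, for integers $u$ and $L\ge1$ and for $w>0$. Below, $j$ runs over $0\le j\le J-\iota$, and $i$ runs over the integers with $\lfloor i\tau_j\rfloor=u$:
$$\begin{aligned}
m_u&=\Pi(z\in Q_{0,u}),\\
\mathcal E_u&=\sum_j2^{-j/8}\tau_j^{-1}\sum_i\int_{z\in Q_{j,i}}|x-c_{j,i}|^M\,d\Pi,\\
\mathcal H_u(w)&=\sum_j\tau_j^{-1}\sum_i\Pi\big(z\in Q_{j,i},\ |x-c_{j,i}|>w\big),\\
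\mathcal N_L&=\#\Big\{u:\ |c_{0,u}|^M<L\Big(1+\sum_{|v-u|\le L}\mathcal E_v\Big)\Big\}.
\end{aligned}$$

**Lemma 2.** *Almost surely, the limit has these properties.*

*(a) The quantities $\sum_u(m_u+\mathcal E_u)/(1+u^2)$, $\mathcal H_u(w)$ and $\mathcal N_L$ are finite for all $u,w,L$.*

*(b) $\sup_{j\ge0}2^{-j/8}\tau_j/\tau_{j+1}<\infty$.*

*(c) The $z$-marginal of $\Pi$ is $\kappa$ times Lebesgue measure on $\mathbb R$, for some $0<\kappa<\infty$.*

*Proof.* (a) The cells are open and the inequalities are strict, so all four statistics are lower semicontinuous functions of the data. By the portmanteau theorem, it suffices to bound a positive moment of each, uniformly in $n$.

Given $\iota$, the first three are deterministic functions of $i_0+u$. By (4),
$$s\sum_u(m_u+\mathcal E_u)\le C. \tag{6}$$
Now (5) bounds the expected square root of the weighted sum.

For $\mathcal H$, exchange the two scale sums and use $\sum_ks_k\mathbf 1\{s_k<y\}\le2y$. With $k,k'$ running over good indices,
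$$\begin{aligned}
\mathbf E\,s\sum_u\mathcal H_u(w)&=\frac1J\sum_{k'}\frac1{s_{k'}}\sum_i\mathbf E\Big[\sum_{k\le k'}s_k\mathbf 1\{|X-c_i^{k'}|>w2^{-k}\};\,Z\in Q_i^{k'}\Big]\\
&\le\frac{2w^{-M}}J\sum_{k'}\frac1{s_{k'}}\sum_i\mathbf E\big[|X-c_i^{k'}|^M;\,Z\in Q_i^{k'}\big]\le Cw^{-M}.
\end{aligned}$$
So (5) bounds $\mathbf E\sqrt{\mathcal H_u(w)}$. This is the step that needs the full $M$th moment. By monotonicity, rational $w$ suffice.

For $\mathcal N_L$, condition on $\iota$ and list the cells by their original indices $i_0+u$. At most $C/s$ of them have finite labels. Such a cell is counted only when $X$ lies in a deterministic ball of volume $CsL(1+\sum_{|v-u|\le L}\mathcal E_v)$. Since $X$ has bounded density, (6) gives $\mathbf E\mathcal N_L\le CL^2$.

(b) Shifting $\iota$ by $j$ changes its law by at most $|j|/J$ in total variation. In the limit, the increments $d_{j+1}-d_j$ are therefore identically distributed, with finite mean. Apply the Borel–Cantelli lemma to the events $M(d_{j+1}-d_j)>j/8$.

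(c) See the Appendix. ∎

By (a) and (c), all limiting labels are finite. The limit also has two symmetries, the second of which is the Palm property familiar from [10].

**Lemma 3.** *In the limit:*

*(a) $\mu_1$ has the same law as $2^{d_1}$ times its image under $(x,a)\mapsto(2^{d_1}x,2^{Md_1}a)$.*

*(b) Let $\mu_1^v$ be $\mu_1$ translated so that $v\in\mathbb R^2$ becomes the origin. If a Borel property holds almost surely for $\mu_1$, then almost surely it holds for $\mu_1^v$ for $\mu_1$-almost every $v$.*

*Proof.* Before the limit, the continuous operation in (a) replaces $\iota$ by $\iota+1$. This proves (a).

Exchanging two independent samples of $(X_1,A_1)$ gives, before the limit,
$$\mathbf E\int\psi(\mu_1,v)\,\mu_1(dv)=\mathbf E\int\psi(\mu_1^v,-v)\,\mu_1(dv).$$
For continuous $\psi$ with compact support, both inner integrals are bounded continuous functions of $\mu_1$. The identity thus passes to the limit. As an equality of Radon measures, it extends to all Borel $\psi\ge0$. Let $\psi$ be the indicator that the property fails. ∎

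In Lemmas 4 and 5 we fix a limit realization satisfying Lemma 2. Constants may depend on it.

### C. Absence of threshold effects

Let $\Gamma\subset\mathbb R^2$ be the support of the $(z,x_1)$-marginal of $\Pi$, and put $\mathcal Z_t=\{z:(z,t)\in\Gamma\}$. The next lemma is related to the fact that critical Sobolev functions cannot jump [12].

**Lemma 4.** *If an open interval $I$ misses $\mathcal Z_t$, then on $\{z\in I\}$ either $x_1>t$ holds $\Pi$-almost everywhere, or $x_1<t$ does.*

*Proof.* It suffices to treat a compact subinterval $I'$. Since $\Gamma$ is closed, there is a $w>0$ such that $|x_1-t|>2w$ almost everywhere over a neighborhood of $I'$.

Consider the cells $Q_{j,i}$ that meet $I'$, and let $\eta_j$ be the sum of $\Pi(z\in Q_{j,i},\,|x-c_{j,i}|>w)$ over them. Finiteness of the $\mathcal H_u(w)$ gives $\eta_j=o(\tau_j)$.

Adjacent cells overlap in mass $\kappa\tau_j$. For large $j$, each overlap therefore contains a point that is within $w$ of both labels and has $|x_1-t|>2w$. So the first coordinates of all these labels lie on one side of $t$, at distance more than $w$ from it. All but $\eta_j$ of the mass over $I'$ lies on that side. Let $j\to\infty$. ∎

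### D. Structure of the magnified encoders

Put $\mathcal A_t=\{a:(t,a)\in\operatorname{supp}\mu_1\}$. Let $B$ be the support of the image of $\mu_2\otimes\dots\otimes\mu_M$ under $b=a_2+\dots+a_M$.

**Lemma 5.**

*(a) The sets $\mathcal A_t$ are pairwise disjoint.*

*(b) The set $\bigcup_{|t|\le r}\mathcal A_t$ is bounded for every $r$.*

*(c) The closed set $B$ has at least two points and contains no interval.*

*Proof.* We use a trace estimate, in the spirit of those for Besov spaces on fractal sets [13].

**Interpolation:** Let $\gamma_j:\mathbb R\to\mathbb R^M$ interpolate linearly between the values $\gamma_j(\theta+i\tau_j)=c_{j,i}$. Put
$$e_j=\sum_{i:\,z\in Q_{j,i}}|x-c_{j,i}|^M\ \ge\ |x-\gamma_j(z)|^M.$$
For a bounded interval $I$, let $I^+$ be its $1$-neighborhood, and let $\mathcal E(I)$ be the sum of $\mathcal E_u$ over $u$ within distance $5$ of $I$. Then
$$\int_{z\in I^+}e_j\,d\Pi\le\tau_j2^{j/8}\mathcal E(I). \tag{7}$$
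Since $\sum_j\tau_j^{1/2}2^{j/8}<\infty$, we get $\sum_j\tau_j^{-1/2}e_j<\infty$ almost everywhere. In particular,
$$\gamma_j(z)\to x\qquad\Pi\text{-almost everywhere.} \tag{8}$$

**Regular measures:** Call a compactly supported probability measure on $\mathbb R$ *regular* if, for all $j\ge0$, it gives mass at most $C2^{-j/2}$ to each interval of length $\tau_j$.

Fix $m$. By Fubini's theorem, we can fix the coordinates of the other users and find a bounded set of positive $\mu_m$-measure on which $e_j\le C\tau_j^{1/2}$ for all $j$. Let $\lambda_m$ be the normalized restriction of $\mu_m$ to this set.

If $a_m$ is confined to an interval of length $\tau_j$, then $z$ meets at most four cells. On our set, $x_m$ is then confined to four intervals of length $C\tau_j^{1/(2M)}\le C2^{-j/2}$. So the $a$-marginal of $\lambda_m$ is regular. The law $\nu$ of $b$ under $\lambda_2\otimes\dots\otimes\lambda_M$ is a convolution of regular measures, and is also regular.

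**Trace estimate:** Let $\lambda$ be regular and supported in $I$, and let $y\in\mathbb R$. The function $\gamma_{j+1}-\gamma_j$ is affine on each interval of the finer grid. The maximum of its norm there is at most a constant times its $L^M$ average. By Lemma 2(b), Lemma 2(c) and (7),
$$\begin{aligned}
\int|\gamma_{j+1}-\gamma_j|^M(y+v)\,\lambda(dv)&\le C2^{-j/2}\tau_{j+1}^{-1}\int_{y+I^+}|\gamma_{j+1}-\gamma_j|^M\,dz\\
&\le C2^{-j/2}\frac{\tau_j}{\tau_{j+1}}2^{j/8}\mathcal E(y+I)\le C2^{-j/4}\mathcal E(y+I),
\end{aligned} \tag{9}$$
with $C$ independent of $y$ and $j$. Thus, for *every* $y$, the functions $\gamma_j(y+\cdot)$ converge $\lambda$-almost everywhere and in $L^M(\lambda)$. The latter convergence is locally uniform in $y$, so the limit is a continuous $L^M(\lambda)$-valued function of $y$.

**Parts (a) and (b):** The function $\Psi(a)=\lim_j\int\gamma_j(a+b)\,\nu(db)$ is continuous. Let $\bar x$ be the mean of $(x_2,\dots,x_M)$ under $\lambda_2\otimes\dots\otimes\lambda_M$. By (8), $\Psi(a)=(t,\bar x)$ for $\mu_1$-almost every $(t,a)$. By continuity, this holds on all of $\operatorname{supp}\mu_1$. So $a$ determines $t$, which is (a).

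Integrating over the overlap of two cells gives $\kappa|c_{0,u}-c_{0,u+1}|^M\le2^M(\mathcal E_u+\mathcal E_{u+1})$. Together with (9), this shows that for some $L_0$, all $a$, and $u=\lfloor a\rfloor$,
$$|\Psi(a)-c_{0,u}|^M\le L_0\sum_{|v-u|\le L_0}\mathcal E_v .$$
If $a\in\mathcal A_t$ and $|t|\le r$, then $|\Psi(a)|\le r+|\bar x|$. So $u$ is counted by $\mathcal N_L$ for some $L$ that does not depend on $a$ or $t$. Since $\mathcal N_L<\infty$, (b) follows.

**Part (c):** The set $B$ contains the support of the atomless measure $\nu$, so it has at least two points.

Apply the trace estimate to the $a$-marginal of $\lambda_1$. Consider the statement that the first coordinate of $\gamma_j(a+b)$ tends to $t$ for $\lambda_1$-almost every $(t,a)$. By (8), it holds for a dense set of $b\in B$. By continuity of the trace, it holds for every $b\in B$.

Suppose $B$ contains an interval $I$. By Fubini's theorem, there is a pair $(t,a)$ such that the first coordinate of $\gamma_j$ tends to $t$ Lebesgue-almost everywhere on $a+I$. By (8) and Lemma 2(c), $\Pi(x_1=t)\ge\kappa|I|>0$. This is impossible, because the $x$-marginal of $\mu_1$ has no atoms. ∎

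### E. The contradiction

Let $\varrho=\sup\{|a|:a\in\mathcal A_0\}$, with $\sup\emptyset=0$. By Lemma 5(b), $\varrho$ is almost surely finite. By Lemma 3(a), it has the same law as $2^{Md_1}\varrho\ge4\varrho$. Hence $\varrho=0$ almost surely.

Lemma 3(b) now shows that, almost surely, $\mathcal A_t=\{a\}$ for $\mu_1$-almost every $(t,a)$. Fix such a realization that also satisfies Lemma 2. Let $\mathcal T$ be the set of $t$ for which $\mathcal A_t$ is a single point $a(t)$. It is uncountable, because the $x$-marginal of $\mu_1$ is nonzero and atomless.

Let $t\in\mathcal T$. If $(t_i,a_i)\in\operatorname{supp}\mu_1$ and $t_i\to t$, then $a_i\to a(t)$, by Lemma 5(b) and closedness of the support. So $a(\cdot)$ is continuous on $\mathcal T$. Since $\Pi$ is a product measure, it also follows that
$$\mathcal Z_t=a(t)+B\qquad(t\in\mathcal T). \tag{10}$$

Choose $t\in\mathcal T$ that is a limit of points of $\mathcal T$ from both sides; all but countably many points qualify. By Lemma 5(c), there are $b<b'$ in $B$ with $(b,b')\cap B=\emptyset$.

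By (10) and Lemma 4, $x_1-t$ has one sign almost everywhere over $I=a(t)+(b,b')$. Say it is positive, the other case being symmetric. For some $\epsilon>0$, positive mass over the middle third of $I$ has $x_1>t+\epsilon$.

Choose $t'\in\mathcal T\cap(t,t+\epsilon)$ with $|a(t')-a(t)|<(b'-b)/3$. The interval $I'=a(t')+(b,b')$ misses $\mathcal Z_{t'}$ and contains the middle third of $I$. By Lemma 4,
$$x_1>t'\quad\Pi\text{-almost everywhere on }\{z\in I'\}. \tag{11}$$
By Lemma 5(a), $a(t')\ne a(t)$, so the open interval $I'$ contains an endpoint of $I$. That endpoint belongs to $\mathcal Z_t$ by (10). Every neighborhood of it therefore carries positive mass with $x_1<t'$. This contradicts (11) and proves Theorem 1. ∎

## V. Summary and Future Research

For $M\ge2$ nonsingular Gaussian sources on a GMAC, fixed zero-delay distributed encoders can keep a constant gap in the $p$th moment, $p\ge1$, exactly when $p<M$. In the bivariate MSE problem of [3], no refinement of NQ or SQLC can therefore keep a constant gap without retuning. Guarded interleaving, however, replaces their error floor by a loss factor $O(\log\log\mathrm{SNR})$.

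The converse uses compactness and gives no explicit rate. For $M=p=2$, we have shown that the best worst-case gap over $\sigma\in[1/S,1]$ tends to infinity and is $O(\ln\ln S)$. We have not shown that $\ln\ln S$ is its true order. The proof also uses the ordering of the real line, so block lengths greater than one remain open.

## Appendix

We prove Lemma 2(c). Let $V,V'$ be standard Gaussian vectors in $\mathbb R^M$, independent of each other and of everything else. For good $k$, put
$$U=X+2^{-k}V,\qquad T_k=(U,\ A+s_kV').$$

**Information in $T_k$:** Let $Y=Z+s_kV_m'$. By (3), $\mathbf E|U-g_k(Y)|^2\le C4^{-k}$, so $h(U|Y)\le\ln s_k+C$. Also $h(Y)\le C$ and $h(U)\ge h(X)\ge-C$. By independence of the users,
$$h(A_m+s_kV_m'\mid U_m)=h\big(Y\mid U,(A_l)_{l\ne m}\big)\le h(Y)+h(U|Y)-h(U)\le\ln s_k+C.$$
Add $h(U_m)\le C$ and subtract the entropy of the added noise. This gives
$$\mathsf I(X_m,A_m;\,U_m,A_m+s_kV_m')\le k\ln2+C,\qquad\mathsf I(X,A;T_k)\le-\ln s_k+C. \tag{12}$$

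**The limit is nonzero:** Given $\iota$, writing out the densities shows that the first information in (12) equals
$$k\ln2-1-\mathbf E\ln\int e^{-[(x-V_m)^2+(a-V_m')^2]/2}\,\mu_m(dx,da).$$
Because of the bound on the $x$-marginal, the integral is at most $2\sqrt{2\pi}$ and is continuous in $(\mu_m,V,V')$. Its negative logarithm is thus bounded below, and has bounded expectation by (12). Hence it is almost surely finite in the limit. So every $\mu_m$ is nonzero, and $\Pi\ne0$.

**Fisher information:** Fix a good $k'$, and let $\mathsf h(\sigma)=h(Z+\sigma N\mid T_{k'})$. Estimating $Z$ by $\sum_m(A_m+s_{k'}V_m')$ gives $\mathsf h(s_{k'})\le\ln s_{k'}+C$.

Let $s_*=s_{k_J}$. By (3) and data processing, $\mathsf I(X;Z+s_*N/2)\ge-\ln s_*-C$. So $h(Z+s_*N/2)\ge-C$, and (12) gives $\mathsf h(s_*/2)\ge\ln s_{k'}-C$. Therefore
$$\mathsf h(s_{k'})-\mathsf h(s_*/2)\le C.$$

De Bruijn's identity [14] states that $\mathsf h'(\sigma)=\sigma\mathcal F_{k'}(\sigma)$, where $\mathcal F_{k'}(\sigma)$ is the Fisher information of $Z+\sigma N$ given $T_{k'}$. This information is nonincreasing in $\sigma$. Integrating over the disjoint intervals $[s_k/2,s_k]$ gives
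$$\sum_{\text{good }k\ge k'}s_k^2\,\mathcal F_{k'}(s_k)\le C. \tag{13}$$

Let $\phi$ be the standard Gaussian density. For $l\ge0$, define
$$q_l(y)=\int\phi(y-z)\exp\Big(-\tfrac12|2^{d_{-l}}x-V|^2-\tfrac12|2^{Md_{-l}}a-V'|^2\Big)\,d\Pi .$$
Up to normalization, this is the output density given $T_{k_{\iota-l}}$, in magnified coordinates. In these coordinates the actual output is $N$. So, given $\iota>l$, the variable $\Phi_l=(q_l'(N)/q_l(N))^2$ has mean $s^2\mathcal F_{k_{\iota-l}}(s)$. Averaging (13) over good $k'$ gives
$$\sum_l\mathbf E[\Phi_l;\ \iota>l]\le C.$$

**Passing to the limit:** Each $\Phi_l$ is a continuous function of the data and $(V,V',N)$ on the open set $\{\Pi\ne0\}$. Hence $\sum_l\mathbf E\Phi_l\le C$ in the limit, and $\Phi_l\to0$ almost surely.

Since $d_{-l}\le-l$, the exponential factor in $q_l$ tends pointwise to a positive constant, and it never exceeds $1$. Let $\zeta$ be the $z$-marginal of $\Pi$, and let $q=\phi*\zeta$. By Lemma 2(a), $m_u=O(1+u^2)$. So $q$ is finite, positive and smooth, and dominated convergence gives $q'(N)=0$ almost surely.

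As $N$ is independent of $\Pi$ and has positive density, $q$ is almost surely a constant $\kappa\in(0,\infty)$. The finite measures $e^{-z^2/2}\zeta(dz)$ and $\kappa e^{-z^2/2}dz$ then have the same two-sided Laplace transform, so they are equal. ∎
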